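# Diophantine Obstructions to Regular Scaling in Feature-Based Dynamic Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

In feature-based dynamic matching, $n$ customers with i.i.d. features arrive one at a time and are assigned to $n$ providers. Chen, Kanoria, Kumar and Zhang derive their general near-optimality guarantee for the SOAR policy from *regular scaling*: the hindsight optimum has regret $n^{-\beta+o(1)}$ for some $\beta$. They expect this to follow from basic conditions such as continuity. We show that it can fail for uniform features on a circle with a polynomial quality function, and for the dot product with features on two algebraic curves in $\mathbb R^4$.

More generally, consider uniform features on the circle and a translation-invariant quality function with finitely many maxima of a common order $p\ge1$. If the gaps between the maxima are not all rational, the hindsight regret exponent has upper limit $p$ and lower limit $\frac p2\big(1+\frac1{\max\{\omega,1\}}\big)$, where $\omega$ is the Diophantine exponent of the gaps. For $p=1$ and a single Liouville gap, there are infinitely many $n$ at which the hindsight regret is $\tilde O(1/n)$ while every online policy has regret at least $n^{-1/2-o(1)}$. So no policy extends the hindsight guarantee to all Lipschitz instances. Throughout the class, SOAR remains within a polylogarithmic factor of the best online policy.

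**Keywords:** dynamic matching, regret lower bounds, random matching, Diophantine approximation

## 1 Introduction

A platform that assigns arriving customers to a fixed pool of providers loses value for two reasons. A finite pool does not fit the realized demand, even in hindsight. The platform must also commit to each match before seeing later customers. Chen et al. [2023] relate the two losses through their Simulate-Optimize-Assign-Repeat policy (SOAR). Its regret in a market of size $n$ is the average of the hindsight regrets in markets of sizes $1,\dots,n$.

If the hindsight regret is $n^{-\beta+o(1)}$ with $\beta\le1$, averaging preserves the exponent, and knowing the future is worth little. Chen et al. call the existence of an exponent *regular scaling*. They expect that basic conditions, such as continuity of the quality function, imply regular or even exactly polynomial scaling, and they ask for primitive conditions that do so.

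Read literally, this expectation fails for degenerate reasons, since a constant quality function has zero regret. One can also design a distribution scale by scale to make convergence erratic. Neither observation addresses the substantive question:

*If the feature distributions are uniform and the quality function has a simple closed form, must the regret have an exponent, and must some online policy keep up with the hindsight optimum?*

Both answers are negative. Suppose each provider offers two time slots, a fixed fraction $\alpha$ of a day apart. A customer's loss is the distance from her preferred time to the nearer slot. We show that the regret in this market is governed by the rational approximations of $\alpha$.

### 1.1 Main Contribution

We study *offset instances*. Features are uniform on the circle, quality depends only on $x-y$, and it has finitely many maxima, all of order $p\ge1$.

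(*i*) *A classification of regular scaling.* Theorem 1 gives two-sided bounds on the hindsight regret of every offset instance at every market size. The instance scales regularly if and only if the gaps between its maxima are all rational or have Diophantine exponent at most one (Corollary 1). With two maxima, polynomial scaling fails for every irrational gap (Proposition 1).

(*ii*) *An online lower bound that exceeds the hindsight regret.* For $1\le p<2$, we determine the optimal online regret up to logarithmic factors, and up to a constant whenever it exceeds $n^{-1+\epsilon}$ (Theorem 2). SOAR attains it. For $p=1$, every irregular instance has a polynomial gap between online and hindsight regret along a sequence of market sizes (Corollary 2). Thus, for offset instances of order one, regular scaling is *necessary* for the hindsight guarantee of Chen et al., whichever policy is used.

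(*iii*) *A sufficient condition.* As a complement, Theorem 3 proves regular scaling for densities bounded above and below on $[0,1]^d$, $d\ge2$, with no curvature assumption. It covers the dot product, and $-\|x-y\|^p$ with $p\ge2$ when the two distributions differ.

**Table 1:** The two-slot market ($p=1$). Here $\mu$ is the irrationality exponent of $\alpha$, and both fractions are read as $1/2$ when $\mu=\infty$.

| Gap $\alpha$ | Hindsight regret | Optimal online regret | Online / hindsight |
|---|---|---|---|
| rational | $\Theta(n^{-1/2})$ | $\Theta(n^{-1/2})$ | $\Theta(1)$ |
| $\mu=2$ | $n^{-1+o(1)}$ | $n^{-1+o(1)}$ | $n^{o(1)}$ |
| $\mu>2$ | exponent oscillates between $\frac{\mu}{2\mu-2}$ and $1$ | no exponent | at least $n^{\frac{\mu-2}{2\mu-2}-o(1)}$ infinitely often |

### 1.2 Related Literature

*Dynamic matching.* Kanoria [2022] and Chen et al. [2023] show that online policies attain the hindsight rate, up to logarithms, in a range of spatial models. Yang and Yu [2024] extend such guarantees to adversarial supply. Gupta et al. [2019] show that non-metric costs permit very large competitive ratios, using instances that change with $n$. Our instances are fixed as $n$ grows.

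*Empirical optimal transport.* Hindsight regret is the bias of an empirical transport cost. Manole and Niles-Weed [2021] and Hundrieser et al. [2022] give worst-case rates, and Xu [2026] studies distinct distributions in the plane. Weed and Bach [2019] construct multiscale measures whose rate of convergence varies with the sample size, which is the closest earlier form of irregularity that we know. In our main examples the measure is uniform, and one real parameter generates all the scales.

*Irrational rotations.* Rotation graphs provide counterexamples for measurable matching [Laczkovich, 1988] and for optimality criteria in transport [Ambrosio and Pratelli, 2003]. Diophantine exponents are known to govern random walks on the circle [Su, 1998, Berkes and Borda, 2023]. We are not aware of an earlier link between these exponents and random or online matching rates.

*Techniques.* Our upper bound solves a discrete Poisson equation by Fourier series, in the spirit of Caracciolo et al. [2014] and Ambrosio et al. [2019]. Marks and Unger [2017] also pass from flows to matchings on translation graphs. Theorem 3 adapts two ideas that Carlier et al. [2023] use for entropic transport: an integrated second-order estimate and Minty's change of variables.

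### 1.3 Notation

Let $\mathbb T=\mathbb R/\mathbb Z$, let $|u|_{\mathbb T}$ be the distance from $u$ to the nearest integer, and let $e(u)=\exp(2\pi\mathrm iu)$. The Euclidean norm is $\|\cdot\|$. We write $\wedge$ and $\vee$ for minimum and maximum, and set $1/0=\infty$ and $1/\infty=0$. Positive constants $c,C$ may change from line to line. The symbol $\tilde O$ hides powers of $\log n$.

### 1.4 Organization

Section 2 gives the model and examples. Sections 3 and 4 treat hindsight and online regret, respectively. Section 5 gives the sufficient condition, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Model

Supply units $Y_1,\dots,Y_n$ are drawn i.i.d. from $Q$ and observed at the start. Independently, demand units $X_1,\dots,X_n$ are drawn i.i.d. from $P$ and revealed in sequence. A policy $\pi$ irrevocably assigns each $X_t$ to an unused $Y_{\pi_t}$ and earns the bounded quality $\varphi(X_t,Y_{\pi_t})$. Policies may randomize and may know $P,Q,\varphi$ and $n$.

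**Benchmark.** Let
$$U_n^{\mathsf H}=\frac1n\,\mathbb E\max_\tau\sum_t\varphi(X_t,Y_{\tau_t}),$$
where $\tau$ ranges over permutations. This sequence increases to a limit $U_\infty$ [Chen et al., 2023, Lemma A.1]. The hindsight regret and the regret of a policy are
$$r_n=U_\infty-U_n^{\mathsf H},\qquad \mathrm{Reg}_n(\pi)=U_\infty-\frac1n\,\mathbb E\sum_t\varphi(X_t,Y_{\pi_t}).$$
The only property of SOAR that we use is Theorem 1 of Chen et al. [2023]:
$$\mathrm{Reg}_n(\mathsf{SOAR})=\frac1n\sum_{k=1}^n r_k. \tag{1}$$

**Definition 1.** Let $\beta_-$ and $\beta_+$ be the lower and upper limits of $\log(1/r_n)/\log n$. The instance *scales regularly* if $\beta_-=\beta_+=\beta\in(0,\infty)$. It *scales polynomially* if, in addition, $n^\beta r_n$ has a finite limit.

This is equivalent to Definition 1 of Chen et al.

**Definition 2 (Offset instance).** Fix $p\ge1$, $m\ge1$, $\alpha_0=0$ and *offsets* $\alpha_1,\dots,\alpha_m\in(0,1)$. Put $\Delta(u)=\min_{0\le j\le m}|u-\alpha_j|_{\mathbb T}$. An *offset instance of order $p$* has $P=Q=\mathrm{Uniform}(\mathbb T)$ and $\varphi(x,y)=-g(x-y)$, where $g$ is continuous and, for some $\kappa\ge1$,
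$$\kappa^{-1}\Delta^p\le g\le\kappa\Delta^p .$$

Rotating the supply and adding a constant to $\varphi$ leave regret unchanged. So the class with $p=2$ includes every translation-invariant $C^2$ quality function with at least two global maxima, all nondegenerate.

The following examples have a single offset $\alpha\in(0,1)$. Write $a=\cos\pi\alpha$.

**Example 1 (Two slots).** The quality $\varphi(x,y)=-(|x-y|_{\mathbb T}\wedge|x-y-\alpha|_{\mathbb T})$ is Lipschitz, piecewise linear, and of order $1$.

**Example 2 (Polynomial quality).** Let $X,Y$ be uniform on the unit circle in $\mathbb R^2$, and let $\varphi(X,Y)=-(\langle X,Y\rangle-a)^2$. The function $\cos2\pi u-a$ has simple zeros at $\pm\alpha/2$, so the order is $2$.

**Example 3 (Dot product and Euclidean costs).** Let $z(x)=(\cos2\pi x,\sin2\pi x,\cos4\pi x,\sin4\pi x)$. For uniform $x,y\in\mathbb T$, put $X=z(x)$ and $Y=\mathrm{diag}(2a,2a,-\frac12,-\frac12)z(y)$. With $g(u)=(\cos2\pi u-a)^2$,
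$$\langle X,Y\rangle=a^2+\tfrac12-g(x-y),\qquad \|X-Y\|^2=2a^2+\tfrac54+2g(x-y).$$
Hence $\langle X,Y\rangle$, and $-\|X-Y\|^s$ for every $s\ge1$, give offset instances of order $2$.

**Diophantine quantities.** For an integer $q$, let $\rho(q)=\max_j|q\alpha_j|_{\mathbb T}$. The *Diophantine exponent* of the offsets is
$$\omega=\sup\{w:\ \rho(q)\le q^{-w}\text{ for infinitely many }q\ge1\}.$$
For a single irrational offset, $\omega=\mu-1\ge1$, where $\mu$ is its irrationality exponent.

## 3 Hindsight Regret of Offset Instances

### 3.1 Regret at Every Market Size

For $b>0$, define
$$G_n(b)=\max_{q\ge1}\ \frac{\exp(-b\,n\rho(q)^2)}{(q\sqrt n)^{p}} .$$

**Theorem 1.** *Every offset instance has $U_\infty=0$. There are $c,C>0$, depending only on $p,m,\kappa$, such that for all $n\ge2$,*
$$c\left(G_n(C)+n^{-p}\right)\ \le\ r_n\ \le\ C\left(G_n(c)+\Big(\frac{\log^2n}{n}\Big)^{p}\right).$$

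To see where $G_n$ comes from, suppose every offset is close to a multiple of $1/q$. Modulo $1/q$, the market is a circle of length $1/q$, on which sampling noise forces displacements of order $1/(q\sqrt n)$. The offsets provide a free displacement of only $\rho(q)/q$. The obstruction therefore persists until $n$ reaches about $\rho(q)^{-2}$, and then disappears at a Gaussian rate. The upper bound shows that nothing else costs more than $\tilde O(n^{-p})$.

The lower bound holds for *arbitrary* supply, which will let us apply it to online policies.

**Lemma 1.** *Fix $y_1,\dots,y_k\in\mathbb T$. For i.i.d. uniform $X_t$, let $V=\mathbb E\min_\tau\sum_{t\le k}\Delta(X_t-y_{\tau_t})^p$.*

*(a) We have $V\ge\frac k2\,(4k(m+1))^{-p}$.*

*(b) If $q,L\ge1$ are integers with $128\pi^2k\rho(q)^2\le L\le k$, then $V\ge24^{-L}\,k\,(36q\sqrt k)^{-p}$.*

*Proof.* (a) The points within distance $1/(4k(m+1))$ of some $y_i+\alpha_j$ form a set of measure at most $1/2$.

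(b) Let $S_k=\sum_{t\le k}\cos2\pi qX_t$ and $s=\sum_i\cos2\pi qy_i$. Since $|q(x-y)|_{\mathbb T}\le q\Delta(x-y)+\rho(q)$, every permutation satisfies
$$|S_k-s|\le2\pi q\sum_t\Delta(X_t-y_{\tau_t})+2\pi k\rho(q). \tag{2}$$
The variable $S_l$ is symmetric, with $\mathbb ES_l^2=l/2$ and $\mathbb ES_l^4\le3l^2/4$. The Paley–Zygmund inequality gives $\mathbb P(S_l\ge\sqrt l/2)\ge1/24$.

Split the $k$ terms into $L$ blocks of size at least $k/(2L)$. Independence gives $\mathbb P(S_k\ge\sqrt{kL/8})\ge24^{-L}$. By symmetry, $|S_k-s|\ge\sqrt{kL/8}$ with at least this probability.

By hypothesis, $\sqrt{kL/8}\ge4\pi k\rho(q)$. On this event, (2) therefore yields $\sum_t\Delta(X_t-y_{\tau_t})\ge\sqrt k/(36q)$. Convexity of $u\mapsto u^p$ completes the proof. ∎

The rest of the proof of Theorem 1 is in Appendix A.

### 3.2 Which Instances Scale Regularly

**Corollary 1.** *Consider an offset instance of order $p$. If all offsets are rational, then $r_n=\Theta(n^{-p/2})$. Otherwise,*
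$$\beta_+=p,\qquad \beta_-=\frac p2\Big(1+\frac1{\omega\vee1}\Big),$$
*and the instance scales regularly if and only if $\omega\le1$.*

**Proposition 1.** *An offset instance with a single irrational offset has $r_n\ge c(\log n/n)^p$ for infinitely many $n$. In particular, it does not scale polynomially.*

Both are proved in Appendix B. For instance, take $\alpha=\sum_{k\ge1}10^{-k!}$ in Example 2 or 3. Then $r_n=n^{-1+o(1)}$ along one sequence of market sizes, and $r_n=n^{-2+o(1)}$ along another.

**Remark 1 (Size of the irregular set).** For one offset, the irregular parameters are those with $\mu>2$. By classical results [Bugeaud, 2004], this set contains a dense $G_\delta$, has Hausdorff dimension one and Lebesgue measure zero, and contains no algebraic number. Every $\mu\in[2,\infty]$ occurs, so $\beta_-$ takes every value in $[p/2,p]$.

**Remark 2 (Checking regularity can be hard).** The quality function $-(3\langle X,Y\rangle-1)^2$ on the unit circle scales regularly if and only if the irrational number $\arccos(1/3)/\pi$ has irrationality exponent $2$. To our knowledge, this is an open question. A checkable characterization of regular scaling would have to settle it, even if it covered only polynomials with integer coefficients.

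## 4 Optimal Online Regret

An online policy must serve its last $k$ customers from supply chosen before they arrive. It therefore pays for obstructions at every size $k\le n$, including those that the hindsight optimum has outgrown. For $1\le p<2$, the largest total cost of this kind is of order
$$M_n=\max_{q\ge1}\ q^{-p}\Big(\sqrt n\wedge\frac1{\rho(q)}\Big)^{2-p}\ \ge 1.$$

**Theorem 2.** *For every offset instance of order $1\le p<2$ and all $n\ge2$,*
$$\frac{cM_n}n\ \le\ \inf_\pi\mathrm{Reg}_n(\pi)\ \le\ \mathrm{Reg}_n(\mathsf{SOAR})\ \le\ \frac Cn\Big(\frac{M_n\log n}{\log(2M_n)}+\log^3n\Big),$$
*where $c,C$ depend only on $p,m,\kappa$.*

Thus SOAR is always within $O(\log^3n)$ of optimal. It is within a constant depending on $\epsilon$ whenever $M_n\ge n^\epsilon$.

**Corollary 2.** *Suppose an offset instance of order $1$ does not scale regularly.*

*(a) Along an infinite sequence of market sizes,*
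$$r_n=O\Big(\frac{\log^2n}n\Big)\qquad\text{and}\qquad\inf_\pi\mathrm{Reg}_n(\pi)\ge n^{-\frac12(1+\frac1\omega)-o(1)} .$$

*(b) The sequence $\log\big(\inf_\pi\mathrm{Reg}_n(\pi)\big)/\log n$ does not converge.*

The proofs are in Appendix C. Since $\omega>1$ here, the gap in (a) is polynomial. Conversely, if an offset instance of order $1$ scales regularly, then $\beta\le1$, and (1) gives $\mathrm{Reg}_n(\mathsf{SOAR})\le n^{o(1)}r_n$.

**Remark 3 (The exponent $1/2$ is extremal).** For a Liouville offset, $\omega=\infty$ and the lower bound in (a) is $n^{-1/2-o(1)}$. Every Lipschitz instance on an interval has $r_n=O(n^{-1/2})$ [Hundrieser et al., 2022; see Chen et al., 2023, Lemma G.1]. By (1), its optimal online regret is also $O(n^{-1/2})$.

**Remark 4 (Orders $p\ge2$).** Here Theorem 1 gives $r_k=O(1/k)$, so SOAR has regret $O(\log n/n)$. By Lemma 1(a), the last customer alone forces regret $\Omega(1/n)$. In Examples 2 and 3, therefore, only the hindsight exponent oscillates.

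## 5 A Sufficient Condition for Regular Scaling

Example 3 places the features on curves. For the dot product, full-dimensional densities rule out this behavior.

**Theorem 3.** *Let $d\ge2$, and let $P,Q$ have densities between $\gamma^{-1}$ and $\gamma$ on $[0,1]^d$. Let $\varphi(x,y)=-\|x-y\|^p$, where either $p=2$, or $p>2$ and $P\ne Q$. There are instance-dependent $c,C>0$ such that for all $n\ge2$,*
$$cn^{-2/d}\le r_n\le Cn^{-2/d}(\log n)^{3/2}.$$

The dot product has half the regret of the case $p=2$, so it is covered as well. By (1), SOAR has regret $\tilde O(n^{-2/d})$, which is optimal up to logarithms for each such instance.

For $d\ge4$, the upper bound already follows from Theorem 2 of Chen et al. For $d=2,3$, it removes the curvature assumption of their Theorem 3, up to logarithms, and allows $p>2$. The proof is in Appendix D.

## 6 Conclusion and Future Research

Uniform features and a polynomial quality function do not guarantee a regret exponent. Among offset instances, regular scaling is an arithmetic property. At order one, its failure forces a polynomial gap between every online policy and the hindsight optimum at infinitely many market sizes.

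We have not determined the exact powers of $\log n$ when no rational approximation dominates, for example at the golden ratio. Maxima of unequal orders also remain open. Finally, our irregular parameters have measure zero, and we do not know whether an analytic family can be irregular on a parameter set of positive measure.

# Appendix

## A Proof of Theorem 1

### A.1 Counting Frequencies

For odd $N\ge3$, let $F_N=\{q\in\mathbb Z:0<|q|<N/2\}$. For $q\in F_N$, put
$$\sigma_N(q)=\frac{|q|}N\vee\rho(q)\in\Big[\frac1N,\frac12\Big].$$
Let $q_N>0$ minimize $\sigma_N$, and let $\lambda_N=\sigma_N(q_N)$. The *resonant* frequencies are
$$R_N=\{\ell q_N:\ \ell\in\mathbb Z,\ 0<|\ell|\lambda_N<\tfrac12\}\subseteq F_N.$$
They satisfy $\rho(\ell q_N)=|\ell|\rho(q_N)$ and $\sigma_N(\ell q_N)=|\ell|\lambda_N$.

**Lemma A.1.** *For $0<s\le1/2$, at most $12Ns^2$ frequencies $q\in F_N\setminus R_N$ have $\sigma_N(q)\le s$. Consequently,*
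$$\sum_{q\in F_N\setminus R_N}\frac1{\sigma_N(q)}\le24N,\qquad\sum_{q\in F_N\setminus R_N}\frac1{\sigma_N(q)^2}\le48N\log_2N. \tag{3}$$

*Proof.* The case $s=1/2$ is immediate. Let $s<1/2$ and suppose such a $q$ exists, so that $\lambda_N\le s$. Let $k_j$ and $k_j^0$ be the integers nearest to $q\alpha_j$ and $q_N\alpha_j$.

The vector $v^0=(q_N,k^0_1,\dots,k^0_m)$ is primitive, since dividing by a common factor would decrease $\sigma_N$. If $(q,k_1,\dots,k_m)$ were parallel to $v^0$, it would equal $\ell v^0$ for an integer $\ell$. Then $|\ell|\lambda_N=\sigma_N(q)<1/2$, contradicting $q\notin R_N$.

So for some $j$, the points $(q,k_j)$ and $(q_N,k_j^0)$ are linearly independent. Both lie in the symmetric parallelogram
$$\{(x,y):|x|\le Ns,\ |x\alpha_j-y|\le s\},$$
which has area $4Ns^2$. The convex hull of its integer points has area $A\ge2$. By Pick's theorem, there are at most $2A+2\le3A\le12Ns^2$ such points. Each frequency being counted gives a different one.

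For (3), group frequencies by $\sigma_N(q)\in(s/2,s]$ with $s=2^{-1},2^{-2},\dots$. At most $\log_2N$ groups are nonempty. Each contributes at most $24Ns$ to the first sum and $48N$ to the second. ∎

### A.2 Constructing a Matching

Let $B_n=\min_\tau\max_t\Delta(X_t-Y_{\tau_t})$.

**Lemma A.2.** *There are $c,C>0$, depending only on $m$, such that for every odd $N\ge3$,*
$$\mathbb P(B_n>2/N)\le Ce^{-cn\lambda_N^2}+CN\exp\Big(-\frac{cn}{N\log N}\Big).$$

*Proof.* **Step 1: Reduction to a flow.** Divide $\mathbb T$ into $N$ equal cells indexed by $\mathbb Z_N$. Let $I_t$ and $J_t$ be the cells of $X_t$ and $Y_t$. Let $D(i)$ and $S(i)$ count demand and supply in cell $i$.

Put $h_0=0$ and $h_{m+1}=1$, and for $1\le j\le m$ let $h_j$ be an integer nearest to $N\alpha_j$. Any $x$ in cell $i$ and $y$ in cell $i-h_j$ satisfy $\Delta(x-y)\le2/N$. By integrality of the transportation polytope, it suffices to find real $f_j(i)\ge0$ with
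$$\sum_{j=0}^{m+1}f_j(i)=D(i),\qquad\sum_{j=0}^{m+1}f_j(i+h_j)=S(i)\qquad\text{for all }i. \tag{4}$$

**Step 2: A Fourier solution.** For $1\le j\le m+1$ and $q\in F_N$, define
$$\hat K_j(q)=\frac{e(-qh_j/N)-1}{\sum_{l=1}^{m+1}|e(qh_l/N)-1|^2},\qquad K_j(i)=\frac1N\sum_{q\in F_N}\hat K_j(q)\,e(qi/N).$$
The denominator is positive because $h_{m+1}=1$. Each $K_j$ is real, and Fourier inversion gives
$$\sum_{j\ge1}\big(K_j(i+h_j)-K_j(i)\big)=\mathbb 1\{i=0\}-1/N .$$
Since $|e(u)-1|\ge4|u|_{\mathbb T}$ and $\sigma_N(q)\le\frac32\max_l|qh_l/N|_{\mathbb T}$, we also have
$$|\hat K_j(q)|\le1/\sigma_N(q). \tag{5}$$

Let $\epsilon=1/(16(m+1))$. For $j\ge1$, set
$$u_j(i)=\sum_tK_j(i-J_t)-\sum_tK_j(i-I_t),\qquad f_j(i)=\frac{8\epsilon n}N+u_j(i),$$
and set $f_0=D-\sum_{j\ge1}f_j$. Then (4) holds, because $\sum_{j\ge1}(u_j(i+h_j)-u_j(i))=S(i)-D(i)$.

All flows are nonnegative if $|u_j(i)|\le4\epsilon n/N$ and $D(i)\ge3n/(4N)$ for all $i,j$. The condition on $D$ fails with probability at most $Ne^{-n/(32N)}$.

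Split $K_j=K_j'+K_j''$, where $K'_j$ contains the frequencies outside $R_N$ and $K''_j$ those in $R_N$. Both parts are real. It remains to bound each of $|\sum_tK'_j(i-I_t)|$ and $|\sum_tK''_j(i-I_t)|$ by $\epsilon n/N$, uniformly in $i$. The sums over $J_t$ have the same law.

**Step 3: Nonresonant frequencies.** The variables $K_j'(i-I_t)$ are independent and centered. By (3), (5) and Parseval's identity, they are bounded by $24$ and have variance at most $48\log_2N/N$. Bernstein's inequality and a union bound over $i$ give failure probability at most $2N\exp(-cn/(N\log N))$.

**Step 4: Resonant frequencies.** Write $\lambda=\lambda_N$ and $z_\ell=\lambda\hat K_j(\ell q_N)$, so that $|z_\ell|\le1/|\ell|$. For $\nu\ge0$, define
$$T_\nu(\theta)=\sum_{t=1}^n\ \sum_{\substack{2^\nu\le|\ell|<2^{\nu+1}\\|\ell|\lambda<1/2}}z_\ell\,e\big(\ell(\theta-q_NI_t/N)\big).$$
Then $\sum_tK''_j(i-I_t)=(N\lambda)^{-1}\sum_\nu T_\nu(q_Ni/N)$. It suffices to show that $\sum_\nu\sup|T_\nu|\le\epsilon n\lambda$.

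The real trigonometric polynomial $T_\nu$ has degree below $2^{\nu+1}$, so $\sup|T_\nu'|\le2\pi2^{\nu+1}\sup|T_\nu|$. Hence $\sup|T_\nu|$ is at most twice the maximum of $|T_\nu|$ over $2^{\nu+4}$ equally spaced points. As $\sum_\nu2^{-\nu/4}<7$, we need only bound $|T_\nu|$ at these points by
$$x_\nu=\epsilon n\lambda2^{-\nu/4}/14 .$$

For fixed $\theta$, $T_\nu(\theta)$ is a sum of $n$ independent variables bounded by $2$. They are centered and have variance at most $2^{1-\nu}$, because the frequencies $\ell q_N$ are distinct and nonzero modulo $N$. A nonempty block has $\lambda<2^{-\nu}$, so $x_\nu\le n2^{-\nu}$. Bernstein's inequality gives
$$\mathbb P(|T_\nu(\theta)|>x_\nu)\le2\exp\Big(-\frac{2^\nu x_\nu^2}{6n}\Big)=2\exp(-cn\lambda^22^{\nu/2}).$$
The total failure probability is at most $\sum_\nu2^{\nu+5}\exp(-cn\lambda^22^{\nu/2})$. This is at most $Ce^{-cn\lambda^2}$ when $cn\lambda^2\ge1$. When $cn\lambda^2<1$, the lemma holds trivially with $C\ge3$. A union bound over $j$ and the two samples completes the proof. ∎

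### A.3 Completing the Proof

*Upper bound.* We have $0\le-U_n^{\mathsf H}\le\kappa\,\mathbb EB_n^p$, and we may assume that $n$ is large. Let $c$ be the constant in Lemma A.2.

Let $N_*$ be the largest power of $3$ not exceeding $c_0n/\log^2n$. For small $c_0$, the second term in Lemma A.2 is at most $Cn^{-p}$ for all $N\le N_*$. Since $B_n\le1/2$, summing over $N=3,9,\dots,N_*$ gives
$$\mathbb EB_n^p\le(2/N_*)^p+\sum_N(6/N)^p\,\mathbb P(B_n>2/N)\le C\Big(\frac{\log^2n}n\Big)^p+C\sum_NN^{-p}e^{-cn\lambda_N^2}.$$

Put $s=\sqrt{p\log n/(cn)}$. Terms with $\lambda_N>s$ contribute $O(n^{-p})$.

For large $n$, we have $s<1/2$ and $12N_*s^2<1$. By Lemma A.1, every $q\in F_{N_*}$ with $\sigma_{N_*}(q)\le s$ is then resonant. Write $q_*=q_{N_*}$. If $\lambda_N\le s$, then $\sigma_{N_*}(q_N)\le s$, so $q_N=\ell q_*$ and $\rho(q_N)=\ell\rho(q_*)$ for some $\ell\ge1$. Thus $\lambda_N\ge(q_*/N)\vee\rho(q_*)$, and these terms sum to at most
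$$e^{-cn\rho(q_*)^2/2}\sum_NN^{-p}e^{-cnq_*^2/(2N^2)}\le C\,\frac{e^{-cn\rho(q_*)^2/2}}{(q_*\sqrt n)^p}\le C\,G_n(c/2).$$
Here we used that $\sum x^pe^{-cx^2/2}$ is uniformly bounded when $x$ runs through a geometric progression of ratio $3$.

Since $G_n\le n^{-p/2}$, we obtain $U_\infty=0$, and the upper bound on $r_n$ follows.

*Lower bound.* Condition on the supply and apply Lemma 1 with $k=n$. Part (a) gives $r_n\ge cn^{-p}$.

Given $q$, put $L=1\vee\lceil128\pi^2n\rho(q)^2\rceil$. If $L\le n$, part (b) gives $r_n\ge c(q\sqrt n)^{-p}e^{-Cn\rho(q)^2}$. Otherwise $128\pi^2\rho(q)^2>1$. For $C\ge128\pi^2$, the $q$-th term of $G_n(C)$ is then at most $e^{-n}$, and part (a) suffices. ∎

## B Proofs of Corollary 1 and Proposition 1

Call $q\ge1$ a *record* if $\rho(q)<\rho(\tilde q)$ for all $1\le\tilde q<q$.

**Lemma B.1.** *(a) If $q<q'$ are records, then $q'\ge1/(2\rho(q))$.*

*(b) Suppose some offset is irrational. Then there are infinitely many records. Moreover, there is a constant $b$ such that, for every sufficiently large record $q$,*
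$$r_n\le C\Big(\frac{\log^2n}n\Big)^p\quad\text{at}\quad n=n(q):=\big\lceil b\,\rho(q)^{-2}\log(1/\rho(q))\big\rceil .$$

*Proof.* (a) Let $k_j$ and $k_j'$ be integers nearest to $q\alpha_j$ and $q'\alpha_j$. Then
$$|qk_j'-q'k_j|\le q\rho(q')+q'\rho(q)\le2q'\rho(q).$$
If the right side were below $1$, we would have $k'_j/q'=k_j/q$ for all $j$. This would give $\rho(q')\ge\rho(q)$, a contradiction.

(b) The function $\rho$ is positive on $q\ge1$, and its infimum is zero by Dirichlet's theorem. So there are infinitely many records, and $\rho$ tends to zero along them.

Let $q'$ be the record after $q$, and take $b=3p/c$, with $c$ as in Theorem 1. For $\tilde q<q'$, we have $\rho(\tilde q)\ge\rho(q)$. The corresponding term of $G_n(c)$ is at most $\rho(q)^{3p}\le n^{-p}$. For $\tilde q\ge q'$, part (a) bounds the term by $(2\rho(q)/\sqrt n)^p\le C(\sqrt{\log n}/n)^p$. Now apply Theorem 1. ∎

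*Proof of Corollary 1.* If all offsets are rational, some $q\ge1$ has $\rho(q)=0$. Theorem 1 then gives $r_n=\Theta(n^{-p/2})$.

Otherwise, $r_n\ge cn^{-p}$ and Lemma B.1(b) give $\beta_+=p$. In particular, $\beta_-\le p$.

If $1<w<\omega$, take a large $q$ with $\rho(q)\le q^{-w}$, and let $n=\lfloor q^{2w}\rfloor$. Then $n\rho(q)^2\le1$, so
$$r_n\ge c(q\sqrt n)^{-p}\ge cn^{-\frac p2(1+1/w)}.$$
Letting $w\uparrow\omega$ gives the required upper bound on $\beta_-$.

If $w>\omega\vee1$, then $\rho(q)\ge c_wq^{-w}$ for all $q\ge1$. Therefore
$$G_n(c)\le C_w\,n^{-p/2}\sup_{x>0}x^{p/w}e^{-cnx^2}\le C_w\,n^{-\frac p2(1+1/w)}.$$
Letting $w\downarrow\omega\vee1$ gives the matching lower bound on $\beta_-$. If $\omega=\infty$, use $G_n\le n^{-p/2}$ instead. ∎

*Proof of Proposition 1.* Ajtai et al. [1984] show that the optimal matching of two independent uniform $n$-samples in $[0,1]^2$ has expected average length $\Omega(\sqrt{\log n/n})$. The map $u\mapsto2|u|_{\mathbb T}$ is Lipschitz and preserves uniformity. Applying it to each coordinate transfers the bound to $\mathbb T^2$ with the maximum metric, say with constant $c_1$.

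Take consecutive convergents $k_1/q_1$ and $k_2/q_2$ of the offset $\alpha$, with $q_1<q_2=q$. Put $\theta_i=q_i\alpha-k_i$. Then $|\theta_i|\le1/q$ and $q_2\theta_1-q_1\theta_2=\pm1$. Define
$$\Psi(x,s)=(q_1x+\theta_1s,\ q_2x+\theta_2s)\in\mathbb T^2 .$$

If $(x,s)$ is uniform on $\mathbb T\times[0,1]$, then $\Psi(x,s)$ is uniform on $\mathbb T^2$. Indeed, integration in $x$ kills every Fourier coefficient except those at $\ell(q_2,-q_1)$, $\ell\in\mathbb Z$. Integration in $s$ kills these unless $\ell=0$.

Give every demand and supply unit an independent uniform mark in $[0,1]$. The distance from $\Psi(x,s)$ to $\Psi(y,s')$ is at most $q\Delta(x-y)+2/q$. If $\bar\Delta$ is the average of $\Delta$ over the hindsight matching, then
$$q\,\mathbb E\bar\Delta+2/q\ge c_1\sqrt{\log n/n}.$$
For large $q$, choose the largest $n$ for which the right side is at least $3/q$. Then $q^2=\Theta(n/\log n)$ and $\mathbb E\bar\Delta\ge q^{-2}$. Jensen's inequality gives $r_n\ge c(\log n/n)^p$.

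Since $\beta_+=p$, polynomial scaling would require $n^pr_n$ to be bounded. ∎

## C Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Let $M_n(q)$ denote the $q$-th term in the maximum defining $M_n$.

*Lower bound.* Fix a policy and $k\le n$. Condition on everything that happens before the last $k$ arrivals. The remaining supply is then fixed, and the remaining demand is i.i.d. uniform. Since $g\ge0$ and $U_\infty=0$, each bound in Lemma 1, divided by $\kappa$, is a lower bound on $n\mathrm{Reg}_n(\pi)$.

Given $q$, let $k=n\wedge\lfloor(128\pi^2\rho(q)^2)^{-1}\rfloor$. If $k\ge1$, Lemma 1(b) with $L=1$ gives
$$n\mathrm{Reg}_n(\pi)\ge cq^{-p}k^{1-p/2}\ge cM_n(q).$$
If $k=0$, then $M_n(q)\le C$, and Lemma 1(a) applied to the last customer suffices.

*Upper bound.* By (1) and Theorem 1,
$$n\mathrm{Reg}_n(\mathsf{SOAR})\le C\log^3n+C\sum_{k\le n}G_k(c).$$
The maximum defining $G_k(c)$ is attained at a record $q$. If $q>\sqrt n$, it is at most $k^{-p}$. If $\rho(q)>1/(4q)$, it is at most $(4\rho(q)/\sqrt k)^pe^{-ck\rho(q)^2}\le Ck^{-p}$. These cases contribute $O(\log n)$ in total.

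Let $q_1<\dots<q_J\le\sqrt n$ be the remaining records, if any. Since $p<2$,
$$\sum_{k\le n}(q_i\sqrt k)^{-p}e^{-ck\rho(q_i)^2}\le CM_n(q_i).$$
Put $A_i=(\sqrt n\wedge\rho(q_i)^{-1})/q_i\ge1$. Since $p\ge1$, we have $M_n(q_i)=q_i^{2-2p}A_i^{2-p}\le A_i$.

Lemma B.1(a) gives $q_{i+1}/q_i\ge2\vee(A_i/2)\ge\sqrt{A_i}$. Hence $J=O(\log n)$ and $\prod_iA_i\le q_J^2A_J\le n$.

For $A\ge1$ and $M>1$, convexity of the exponential gives $A\wedge M\le1+M\log A/\log M$. Taking $M=2M_n$, we conclude that
$$\sum_iM_n(q_i)\le\sum_i(A_i\wedge2M_n)\le J+\frac{2M_n\log n}{\log(2M_n)}.\qquad∎$$

*Proof of Corollary 2.* By Corollary 1, some offset is irrational and $\omega>1$.

(a) Fix $1<w<\omega$. If $\rho(q)\le q^{-w}$, the largest record not exceeding $q$ satisfies the same inequality. So infinitely many records satisfy it.

For such a record, take $n=n(q)$. Lemma B.1(b) gives the bound on $r_n$. Also $\rho(q)=n^{-1/2+o(1)}$, and
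$$M_n\ge\frac1{q\rho(q)}\ge\rho(q)^{1/w-1}=n^{\frac12(1-1/w)-o(1)}.$$
Apply Theorem 2, and let $w\uparrow\omega$ along a diagonal sequence.

(b) If the sequence converged, Theorem 2 and part (a) would give $M_n=n^{\theta+o(1)}$ for some $\theta>0$. Take a large record $q$, followed by the record $q'$. Let $n_0=\lceil\rho(q)^{-2}\rceil$ and $n=\lceil n_0^{1+\theta}\rceil$.

For $\tilde q<q'$, we have $1/\rho(\tilde q)\le\sqrt{n_0}$, so $M_n(\tilde q)=M_{n_0}(\tilde q)$. For $\tilde q\ge q'$, Lemma B.1(a) gives $M_n(\tilde q)\le2\rho(q)\sqrt n\le Cn_0^{\theta/2}$. Thus $M_n\le n_0^{\theta+o(1)}$, contradicting $M_n=n_0^{\theta(1+\theta)+o(1)}$. ∎

## D Proof of Theorem 3

Let $\Omega=[0,1]^d$. Here $-U_\infty$ is the optimal transport cost. By Kantorovich duality, there is a continuous $v$ on $\Omega$ such that, with $u(x)=\min_{y\in\Omega}(\|x-y\|^p-v(y))$, the slack
$$\Gamma(x,y)=\|x-y\|^p-u(x)-v(y)$$
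is nonnegative on $\mathbb R^d\times\Omega$ and vanishes almost surely under an optimal coupling. Therefore
$$r_n=\frac1n\,\mathbb E\min_\tau\sum_t\Gamma(X_t,Y_{\tau_t}).$$

*Upper bound.* Draw pairs $(X'_t,Y_t)$ i.i.d. from the optimal coupling, independently of the demand.

We use the theorem of García Trillos and Slepčev [2015]. For a density bounded above and below on a bounded connected Lipschitz domain in $\mathbb R^d$, $d\ge2$, the empirical measure is within ∞-transport distance $C(\log n)^{3/4}n^{-1/d}$ of the true measure, except with probability $O(n^{-2})$. So, outside an event of that probability, the $X_t$ can be matched to the $X'_t$ within distance $h=C(\log n)^{3/4}n^{-1/d}$. We may assume $h\le1/2$.

Choose $\Lambda$ with $\nabla_x^2\|x-y\|^p\preceq\Lambda I$ on $[-2,3]^d\times\Omega$. Then $u-\frac\Lambda2\|\cdot\|^2$ is concave on $[-2,3]^d$. Let a bar denote averaging over the ball of radius $2h$. Concavity gives
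$$W:=u-\bar u+2\Lambda h^2\ge0\quad\text{on }[-1,2]^d .$$
Take a smooth $\chi$ with $\mathbb 1_\Omega\le\chi\le\mathbb 1_{[-1,2]^d}$. Then
$$\int W\,dP\le\gamma\int\chi W=\gamma\int u\,(\chi-\bar\chi)+O(h^2)=O(h^2).$$

Suppose $x\in\Omega$ and $\Gamma(x,y)=0$. The function $H=\Gamma(\cdot,y)+\frac\Lambda2\|\cdot-x\|^2$ is convex and nonnegative on $[-2,3]^d$. If $\|x'-x\|\le h$, then $H(x')$ is at most the average of $H$ over the ball of radius $h$ about $x'$. Hence
$$\Gamma(x',y)\le H(x')\le2^d\bar H(x)\le2^d\big(W(x)+2\Lambda h^2\big).$$
Assign each demand unit to the $Y_t$ paired with its partner $X_t'$. Taking expectations gives $r_n=O(h^2+n^{-2})$.

*Lower bound.* If $p=2$, put $\delta=0$ and $b=1$, and read $\delta^{p-2}$ as $1$. If $p>2$, the expected average matching cost is at least $-U_\infty>0$, and costs are bounded. So there are $\delta,b>0$ such that the hindsight matching has, in expectation, at least $bn$ pairs at distance $\delta$ or more.

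Let $Z_\epsilon=\{(x,y)\in\Omega^2:\|x-y\|\ge\delta,\ \Gamma(x,y)\le\epsilon\}$. Take $(x,y),(x',y')\in Z_\epsilon$ with $x+y=x'+y'$. Write $w=x-y$ and $w'=x'-y'$, so that $x-y'=x'-y=(w+w')/2$. Then
$$\begin{aligned}2\epsilon&\ge\Gamma(x,y)+\Gamma(x',y')-\Gamma(x,y')-\Gamma(x',y)\\&=\|w\|^p+\|w'\|^p-2\Big\|\frac{w+w'}2\Big\|^p\ \ge\ \frac{\delta^{p-2}}2\|w-w'\|^2 .\end{aligned}$$
For the last step, let $s=(\|w\|^2+\|w'\|^2)/2\ge\delta^2$ and $s'=\|(w+w')/2\|^2$. Convexity bounds the preceding expression below by $2(s^{p/2}-s'^{\,p/2})\ge2s^{p/2-1}(s-s')$, and $s-s'=\|w-w'\|^2/4$.

Every section of $Z_\epsilon$ with $x+y$ fixed thus has diameter $O(\sqrt\epsilon)$. It follows that $(P\otimes Q)(Z_\epsilon)\le C\epsilon^{d/2}$.

Take $\epsilon=cn^{-2/d}$ with $c$ small. In expectation, at most $bn/2$ of all $n^2$ demand–supply pairs lie in $Z_\epsilon$. So in expectation at least $bn/2$ matched pairs have slack above $\epsilon$, and $r_n\ge b\epsilon/2$. ∎
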